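# Simulating Turing Machines in ACT-R with Base-Level Decay and Noise: A Sharp Threshold, and the Optimal Exponent for Decay below One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cognitive architecture is expected to be computationally universal and yet to constrain its models. In ACT-R, storage is constrained at the sub-symbolic level: memory traces decay by a power law with exponent $d$ and are retrieved under logistic noise of scale $s$. We ask how much computation these laws permit.

We work in an instance of the very abstract semantics of Gall and Frühwirth. Rules and utilities are fixed, declarative memory starts empty, equal chunks are merged, and activation is the exact base level plus noise. Our models use a successor module, which can be avoided at the price of a size polylogarithmic in the running time.

For $0<d<1$ and $s>0$ we give an explicit number $\kappa(d,s)$ such that $t$ steps of any Turing machine can be simulated with small error probability in time $O(t^{1/\kappa+\varepsilon})$, and we prove that no exponent below $1/\kappa$ is possible. For arbitrary $d,s>0$, all Turing machines with one-way input can be simulated with polynomial slowdown if and only if $d<\max\{3/2,\,1+s,\,2s\}$. The impossibility results bound the information that any model can retain, whatever encoding and rehearsal strategy it uses.

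**Keywords:** computational cognitive modeling, ACT-R, operational semantics, computational universality, memory capacity

## 1 Introduction

The cognitive architecture *Adaptive Control of Thought – Rational (ACT-R)* [2] combines a production rule system with a declarative memory that forgets. Two demands are made of it. The first criterion of the Newell test asks for computational universality [3]. On the other hand, an architecture has explanatory value only if it limits what its models can do [17]. To weigh these demands against each other, one needs theorems about *all* models of the architecture.

The operational semantics of Gall and Frühwirth [8] makes such theorems possible. Their analysis deliberately abstracts from time and from the sub-symbolic level. In this paper, we instantiate their framework with the standard equations for base-level decay, activation noise and the retrieval threshold. Rules and utilities are fixed, memory starts empty, and spreading activation and partial matching are switched off. The only addition is a module that returns the successor of a numeral, and corollary 5.7 shows how to do without it.

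For decay $0<d<1$ and noise $s>0$, let

$$
\kappa=\kappa(d,s):=\begin{cases}
\dfrac{3d-s-2d^2}{3d-s-2ds} & \text{if } s\le \dfrac{d}{1+2d},\\[2ex]
1+s-d & \text{if } \dfrac{d}{1+2d}\le s\le d,\\[2ex]
1 & \text{if } s\ge d.
\end{cases}
$$

For $s>0$, let $d^*(s):=\max\{3/2,\,1+s,\,2s\}$. For the architecture just described, we prove the following:

1. If $0<d<1$, then for every $\varepsilon>0$ every Turing machine can be translated to a model that completes step $t$ by time $O(t^{1/\kappa+\varepsilon})$. With probability at least $1-\varepsilon$, the model never makes an error (section 4).
2. This exponent is optimal. Within time $T$, no model can memorize and recite more than $O(T^\kappa\log^3T)$ random bits (section 5).
3. For all $d,s>0$, Turing machines with one-way input can be simulated with polynomial slowdown exactly if $d<d^*(s)$. Otherwise, a model can recite only $O(\log^2T)$ random bits within time $T$ (sections 4.4 and 5).

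At the customary decay $d=1/2$, the optimal exponents are as follows.

| noise $s$ | $s\to0$ | $0.1$ | $0.25$ | $0.4$ | $\ge0.5$ |
|---|---|---|---|---|---|
| exponent $1/\kappa$ | $3/2$ | $13/9$ | $4/3$ | $10/9$ | $1$ |

More noise thus makes the architecture *faster*, because it lifts weak chunks over the retrieval threshold. At low noise a second mechanism takes over, which we call *priming*. The model creates both possible values of a forgotten bit anew. The correct one merges with its old traces and becomes slightly stronger than the other. Priming relies on the chunk merging operator, which [8] leaves as a parameter. It is also the reason why counting the chunks above the threshold does not bound the memory of a model.

Section 2 recalls ACT-R and section 3 defines the semantics. Section 4 develops the translation. Section 5 proves its optimality and states the main theorems. Section 6 discusses related work.

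## 2 Description of ACT-R

We summarize what is needed from [8]. Data is represented by *chunks*. A chunk has a type, which determines a finite set of slots, and a value in each slot. Rules see only the *buffers*, each of which holds one chunk.

A rule $L\Rightarrow R$ consists of buffer tests and actions. A test ${=}(b,t,P)$ requires buffer $b$ to hold a chunk of type $t$ that agrees with the slot-value pairs $P$. Values in $P$ may be variables, so a repeated variable tests for equality. There is at most one action per buffer. A *modification* ${=}(b,t,P)$ overwrites slots of the chunk in $b$. A *request* ${+}(b,t,P)$ replaces that chunk by the answer of a module.

A state $\langle\Delta;\gamma;\upsilon;t\rangle$ of the *very abstract semantics* consists of a chunk store, a cognitive state, additional information and a time. The cognitive state gives each buffer a chunk and a delay, and tests see only chunks with delay zero. An architecture has to specify the buffers, the merging of chunks, the selection of rules, the effects of actions and the progress of time.

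## 3 Sub-symbolic Semantics as Instance of the Very Abstract Semantics

### 3.1 Definition of the Sub-symbolic Semantics

**Definition 3.1 (sub-symbolic semantics).** The parameters are the decay $d>0$, the noise $s>0$, the threshold $\tau\in\mathbb R$, the latency factor $F>0$ and an integer rule delay $\delta\ge1$.

**States.** Time is counted in integer *ticks*, starting at $0$. Slot values are constants, which include the numerals. Chunks with equal type and values are merged. There are seven buffers: *goal*, *retrieval*, two *imaginal* buffers, *count*, *in* and *out*. The additional information records input, output and the presentations defined below. Initially there are no presentations.

**Selection.** Rules have fixed, distinct utilities. The matching rule of highest utility fires, and time advances by $\delta$. If no rule matches, time advances by one tick. Delays decrease accordingly.

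**Modifications.** As in [8], these are allowed on every buffer and have no side effects.

**Requests.** A request at time $t$ first *presents* the visible chunk of its buffer, if there is one, to declarative memory at time $t$. The following requests have delay zero:

- *goal* and *imaginal* return the requested chunk;
- *count* returns the successor of a numeral;
- *in* returns the next symbol of the input, which is a binary word followed by end markers $\#$;
- *out* prints one of $0,1,\#$.

No rule requests both *in* and *out*.

**Retrievals.** The *strength* of a chunk $c$ with presentation times $t_j$ is
$$m_c(t):=\sum_{t_j<t}(t-t_j)^{-d}.$$
For a request to *retrieval* at time $t$, each previously presented chunk that matches the request receives the activation $A_c:=\ln m_c(t)+s\,\xi_c$. The $\xi_c$ are fresh, independent standard logistic variables. If the largest activation $A$ is at least $\tau$, its chunk is returned with delay $\lceil Fe^{-A}\rceil$. Otherwise a failure chunk is returned with delay $\lceil Fe^{-\tau}\rceil$.

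These are the base-level, noise and latency equations of the theory [2]. We do not model the numerical approximations of particular implementations. A chunk is strengthened when it leaves a buffer. Hence a retrieved chunk is not strengthened if the model modifies it first, and our translation makes use of this. Note that at most seven presentations occur per tick.

The *size* $z\ge2$ of a model is the number of symbols in its types, rules and start state.

### 3.2 Simulation and Recitation

A *machine* is a deterministic multi-tape Turing machine with a one-way input and a one-way output as above.

**Definition 3.2 (simulation).** A model *simulates* a machine with time bound $f$ and error $\varepsilon$ if, for every input, the following holds with probability at least $1-\varepsilon$. The model performs the same sequence of reads and prints as the machine, and for every $t$ those of the first $t$ steps have occurred by time $f(t)$.

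**Definition 3.3 (recitation).** Let the input word $X$ be uniform in $\{0,1\}^n$ and let $T\ge2$. The *cut* $t_0$ is the time of the state that follows the first rule reading $\#$. Let $Y_T$ be the word printed during $[t_0,T]$; it is empty if the cut is not reached by time $T$. The model *recites $n$ bits within time $T$* if $\Pr(Y_T=X)\ge1/2$.

The model sets its own pace, and all preparation and rehearsal count towards $T$. A machine can recite every word in $O(n)$ steps.

### 3.3 Properties of a Single Retrieval

Let $\alpha:=1/s$. The *weight* of a matching chunk is $\omega_c:=(m_ce^{-\tau})^\alpha$, and its *score* is $Z_c:=e^{(A_c-\tau)/s}$. The scores are independent, with $\Pr(Z_c\le y)=y/(y+\omega_c)$. A chunk without presentations has weight and score $0$. The retrieval succeeds if the largest score is at least $1$. Its *outcome* is either failure or the winning chunk together with its score. Define
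$$G(y):=\prod_c\frac{y}{y+\omega_c},\qquad h_c(y):=\frac{\omega_c}{y(y+\omega_c)}.$$
Failure has probability $G(1)$, and the outcome $(c,y)$ has density $G(y)h_c(y)$ for $y\ge1$. Hence $c$ is returned with probability $p_c:=\int_1^\infty Gh_c\,dy$.

**Lemma 3.4 (retrieval probabilities).**

1. We have $p_c\le\min\{1,\omega_c\}$ and $\sum_cp_c\ge\frac12\min\{1,\sum_c\omega_c\}$.
2. If $\omega_{c'}=v\,\omega_c$ with $0\le v\le1$, then $v\,p_c\le p_{c'}\le\frac{1+v}{2}\,p_c$.

*Proof.* The first part follows from $p_c\le\Pr(Z_c\ge1)=\omega_c/(1+\omega_c)$ and $G(1)\le(1+\sum_c\omega_c)^{-1}$.

For the second part we may assume $\omega_c>0$. The lower bound follows from $h_{c'}\ge vh_c$. With $\Phi(y):=y/(y+\omega_c)$ we have
$$h_c-h_{c'}=\frac{\omega_c-\omega_{c'}}{(y+\omega_c)(y+\omega_{c'})}\ge(1-v)\,h_c\,\Phi .$$
Thus $p_c-p_{c'}\ge(1-v)\,\mathbb E[\Phi(Z_c)\mathbf 1_{c\text{ wins}}]$. The variable $\Phi(Z_c)$ is uniform on $[0,1]$, and the conditional probability that $c$ wins is a non-decreasing function of it. By Chebyshev's association inequality, the expectation is at least $p_c/2$. ∎

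The next lemma bounds what a retrieval tells an observer who knows only a part of each strength. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 3.5 (divergence of retrievals).** Consider $N$ chunks with strengths $m_c\ge m'_c\ge0$. Let $0<\eta\le1$, and let $\bar\omega\ge1$ bound all $\omega_c$. Let $\mathsf P$ be the law of the outcome for the weights $\omega_c$, and $\mathsf Q$ its law for the weights $\omega'_c:=(m'_ce^{-\tau})^\alpha+\eta$. Then
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\max\{1,\alpha\}^2\Big(2+4\ln\frac{\bar\omega}{\eta}\Big)\sum_{c:\,m_c>0}p_c\Big(1-\frac{m'_c}{m_c}\Big)^2+N\eta .$$

*Proof.* Let $Z:=\max\{1,\max_cZ_c\}$. Since $G(y)=\exp(-\int_y^\infty\sum_ch_c)$, the log-likelihood ratio is $\int_Z^\infty\sum_c(h'_c-h_c)$, plus $\ln(h_c(Z)/h'_c(Z))$ if $c$ wins. Using $\Pr(Z\le y)=G(y)$ for $y\ge1$, we obtain
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\sum_c\int_1^\infty G\cdot\Big(h_c\ln\frac{h_c}{h'_c}-h_c+h'_c\Big)\,dy .$$

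If $\omega'_c\ge\omega_c$, the term of $c$ is at most $\int_1^\infty(h'_c-h_c)=\ln\frac{1+\omega'_c}{1+\omega_c}\le\eta$.

Otherwise let $v:=\omega'_c/\omega_c\in[\eta/\bar\omega,1)$. Then $h'_c/h_c\in[v,1]$, so the term is at most $p_c(v-1-\ln v)$. For $v\ge1/2$ we have $v-1-\ln v\le2(1-v)^2$. For $v<1/2$ we have $v-1-\ln v\le4(1-v)^2\ln(1/v)$. Finally,
$$1-v\le1-(m'_c/m_c)^\alpha\le\max\{1,\alpha\}\,(1-m'_c/m_c).\qquad∎$$

## 4 Translation of Turing Machines to ACT-R Models

We first introduce a program notation for models. We then show how to store a word for a limited time, and build the translation on top of this.

The constructions have an integer parameter $B$, which is assumed to be sufficiently large. Implied constants may depend on the architecture and the program, but never on $B$. Besides the bounds of Chernoff and Azuma, we use Freedman's inequality [7]: if a martingale $S$ starts at $0$, has increments of absolute value at most $1$ and has total conditional variance at most $V$, then
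$$\Pr(|S|\ge u)\le2\exp\big(-u^2/(2V+2u/3)\big).$$

### 4.1 Scripts

**Definition 4.1 (script).** A *script* is a finite program with finitely many registers. It can copy or increment a register, set it to $0$ or to a symbolic constant, branch on equality, read and print. It accesses memory through chunks of one type, *item*, whose *tag* slot holds a numeral. It can present an item, present two items in the same tick, and request an item by its tag and any of its other slots.

**Lemma 4.2 (scripts are models).** Every script is executed by a model in which each instruction takes at least one and at most $O(1)$ ticks. Only the presentations made by the script affect its retrievals.

*Proof.* The program counter and the registers are slots of the goal chunk, which is only ever modified. Increments use the buffer *count*. A branch consists of a rule with a repeated variable and a default rule of lower utility.

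To present an item, the model requests it in an imaginal buffer and then requests a blank chunk there. With both imaginal buffers, two items are presented in the same tick.

For a retrieval, the model waits at most $\lceil Fe^{-\tau}\rceil$ ticks for the result. On success it copies the item to registers and overwrites the tag in the retrieval buffer by `nil`. All unintended presentations thus concern chunks of another type or with tag `nil`, and these match no request. ∎

With $B$ in a register, nested counters run a loop of $B^e$ iterations in $\Theta(B^e)$ ticks, for every fixed integer $e\ge0$.

### 4.2 Storage of Words

In this subsection and the next, let $0<d<1$ and $\varphi:=1/\kappa-1$. Each stored word has a tag of its own. It is written by calls of *append* and afterwards read once by *replay*.

**Lemma 4.3 (storage of words).** For every integer $\ell\ge2$ there is an integer $c_0=c_0(d,s,\ell)$ with the following property. For all integers $k\ge1$ and $\lambda\ge\varphi k+c_0$, and with $P:=B^\lambda$, there are scripts for words of at most $B^k$ bits such that:

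1. *append* adds one bit in $O(P/B^\ell)$ ticks.
2. *replay* hands the bits to its caller in order. If the caller spends $O(P)$ ticks per bit, the replay takes $O(B^kP)$ ticks.
3. If moreover the replay ends $O(B^{k+\ell}P)$ ticks after the first append, then all bits are correct, except with probability $e^{-\Omega(\sqrt B)}$.

The difficulty is that a chunk which is cheap to store is too weak to be requested individually. The model has to request *any* chunk of a large block. The answers then arrive in random order and carry only a small bias towards the correct bits, and the model has no room to count them. We therefore use declarative memory itself as the counter: each answer is presented again at a lower level, where blocks are smaller and traces younger.

*Proof.* **Parameters.** We need integers $1\le J\le k$ and $\rho$ with

$$\text{(A)}\ \ \rho\ge2d(k+\ell-J)+1,\qquad\text{(B)}\ \ \lambda\ge\rho+\ell,$$
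$$\text{(C)}\ \ (1+s-d)\lambda\ge\max\{d-s,0\}\,J+s(\rho+3)+\ell .$$

Given $J$, let $\rho$ be minimal with (A). In the following two cases, $O(1)$ depends only on $d,s,\ell$.

- If $s\ge d/(1+2d)$, take $J:=k$. Then $\rho=O(1)$ and $(1+s-d)\varphi=\max\{d-s,0\}$.
- Otherwise $\varphi=2d(d-s)/(3d-s-2d^2)$. The number $\chi:=1-\varphi/(2d)$ lies in $(0,1)$ and satisfies $(d-s)\chi=(1-d)\varphi$. Take $J:=\lceil\chi k\rceil$. Then $\rho\le\varphi k+O(1)$ and $(d-s)J\le(1-d)\varphi k+O(1)$.

In both cases, (B) and (C) hold if $c_0$ is large enough. We set
$$K:=P/B^\ell,\quad r:=B^\rho,\quad b:=K/r,\quad D_j:=B^jP,\quad\mu_j:=KD_j^{-d},\quad\beta:=B^{-d(k+\ell-J)}.$$
By (B), $b$ is a positive integer. By (A), $r\beta^2\ge B$.

**Scripts.** An address $a$ consists of $k$ digits in base $B$, each in its own slot. A *$j$-block* is a set of $B^j$ addresses that agree in the first $k-j$ digits, so a request can specify a block. We write $\langle j,a,v\rangle$ for the item with the tag of the word, level $j$, address $a$ and bit $v$.

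To *append* the bit $x_a$ at address $a$, present $\langle J,a,x_a\rangle$ a total of $K$ times.

To *replay*, treat the $J$-blocks $I$ in order. First *prime* the block: for each $a\in I$, present $\langle J,a,0\rangle$ and $\langle J,a,1\rangle$ simultaneously, $K$ times. Then idle for $2D_J$ iterations and call $\mathit{unfold}(J,I)$.

The procedure $\mathit{unfold}(j,I)$ treats the $(j-1)$-blocks $I'\subset I$ in order. It *samples* $I'$: it repeatedly requests an item of level $j$ with address in $I'$, until $r|I'|$ requests have succeeded or $D_{j-1}/B$ requests have been made.

- If $j>1$, every answer $\langle j,a,v\rangle$ is immediately followed by $b$ presentations of $\langle j-1,a,v\rangle$. After sampling, the procedure idles for $2D_{j-1}$ iterations and calls $\mathit{unfold}(j-1,I')$.
- If $j=1$, then $I'=\{a\}$. The answers are counted in two registers. If $a$ lies within the word, the majority bit is handed to the caller.

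The recursion has constant depth, so these are scripts.

**Time.** The phase that writes the level-$j$ items of a $j$-block, by priming or by sampling, takes $O(D_j/B)$ ticks. For large $B$ this is at most $D_j$. By induction on $j$, the call $\mathit{unfold}(j,I)$ takes $O(D_j)$ ticks, including the time of the caller. These bounds hold on every run and give claims 1 and 2.

If the writing phase of $I$ starts at time $t^*$, then $\mathit{unfold}(j,I)$ runs inside the *window* $[t^*+2D_j,\,t^*+CD_j]$, for a constant $C$. Throughout the window, all presentations of the writing phase have age between $D_j$ and $CD_j$.

**Correctness.** Call a $j$-block $I$ *good* if, at all times of its window,
$$m_{\langle j,a,v\rangle}=\Theta(\mu_j),\qquad m_{\langle j,a,x_a\rangle}-m_{\langle j,a,1-x_a\rangle}=\Omega(\beta\mu_j).$$
The first condition concerns all $a\in I$ and both $v$, and the second those $a\in I$ that lie within the word. The constants may depend on $j$. Whether a block is good is decided when its writing phase ends. We use downward induction on $j$.

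*Base case: $j=J$.* Priming contributes $\Theta(\mu_J)$ to both items of an address, and the two contributions are exactly equal. The $K$ presentations made by *append* have ages between $D_J$ and $O(B^{k+\ell}P)$. They add an amount between $\Omega(\beta\mu_J)$ and $\mu_J$, and only to the correct item. So every $J$-block is good.

*Induction step.* Let $I$ be a good $j$-block, $I'\subset I$ a $(j-1)$-block and $M:=|I'|=B^{j-1}$. While $I'$ is sampled, exactly $2M$ items match, each with weight $\Theta(\mu_j^\alpha)$. By lemma 3.4, every request succeeds with conditional probability $\Omega(\min\{1,M\mu_j^\alpha\})$. The number of permitted requests is $MP/B$, and
$$\frac{MP}{B}\,\min\{1,M\mu_j^\alpha\}\ge B\cdot rM .$$
For the first term of the minimum, this follows from (B) and $\ell\ge2$. For the second term, comparing exponents of $B$ gives the condition $(1+s-d)\lambda\ge(d-s)j+s(\rho+3)+\ell$, which follows from (C). By the Chernoff bound, all $rM$ successes occur, except with probability $e^{-\Omega(B)}$.

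Let $t_i$ be the time of the $i$-th successful request. Let $q_i(a,v)$ be the probability that it returns $\langle j,a,v\rangle$, given the history up to $t_i$ and the fact that it succeeds. For $a$ within the word, the weight of the wrong item is at most $1-\Omega(\beta)$ times that of the correct one. Lemma 3.4(2) therefore yields
$$q_i(a,v)=\Theta(1/M),\qquad q_i(a,x_a)-q_i(a,1-x_a)=\Omega(\beta/M).\tag{1}$$

If $j=1$, Azuma's inequality shows that the majority is wrong with probability $e^{-\Omega(r\beta^2)}\le e^{-\Omega(B)}$.

If $j>1$, fix $a\in I'$, a bit $v$ and a time $t$ in the window of $I'$. Let $g_i:=((t-t_i)/D_{j-1})^{-d}\in[C^{-d},1]$ and
$$S(a,v):=\sum_ig_i\,\mathbf 1[\text{success }i\text{ returns }\langle j,a,v\rangle],\qquad\bar S(a,v):=\sum_ig_i\,q_i(a,v).$$
Successes that do not occur contribute zero. Since $g_i$ is known before the $i$-th answer, $S-\bar S$ is a martingale. Its increments are bounded by $1$, and by (1) its total conditional variance is $O(r)$. Freedman's inequality gives $|S-\bar S|\le\beta rB^{-1/4}$, except with probability $e^{-\Omega(\sqrt B)}$. A union bound extends this to all of the polynomially many triples $(a,v,t)$. Together with (1), we get
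$$S(a,v)=\Theta(r),\qquad S(a,x_a)-S(a,1-x_a)=\Omega(\beta r).$$
The presentations that follow success $i$ occur within $O(b)$ ticks of $t_i$. Hence
$$m_{\langle j-1,a,v\rangle}(t)=b\,D_{j-1}^{-d}\,S(a,v)\,\big(1+O(b/D_{j-1})\big).$$
Here $b/D_{j-1}\le1/r=o(\beta)$ and $rbD_{j-1}^{-d}=\mu_{j-1}$. Thus $I'$ is good.

There are constantly many levels and polynomially many blocks, so a union bound proves claim 3. ∎

### 4.3 Translation of Machines

With constant slowdown, every machine can be turned into one with finitely many binary stacks, each initially filled with infinitely many zeros. A step pops the top bit of every stack, pushes at most two bits on each, and may read or print. After halting, the machine idles. We use this form from now on. The block recursion below adapts the technique of Hennie and Stearns [13] and of Pippenger and Fischer [16].

**Lemma 4.4 (fast simulation).** Let $0<d<1$. For every machine and every $\varepsilon>0$, some model simulates the machine with time bound $O(t^{1/\kappa+\varepsilon})$ and error $\varepsilon$.

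*Proof.* Let $\ell:=\lceil\varphi\rceil+2$, take $c_0$ from lemma 4.3, and fix a large integer $k$. For $0\le j\le k$, *format $j$* denotes the scripts of that lemma for words of at most $B^{j+1}$ bits, with $P=P_j:=B^{\lceil\varphi(j+1)\rceil+c_0}$. Then $P_j\le P_{j+1}\le B^{\ell-2}P_j$.

**Recursion.** The procedure $\mathit{run}(j)$ receives the top $B^j$ bits of each stack as a stored word, top first. It performs $B^j$ steps and returns the words that replace those bits. The control state of the machine is kept in a register.

The procedure $\mathit{run}(0)$ replays its arguments into registers, performs one step and stores the results. For $j\ge1$, the arguments become the *current* words, and $\mathit{run}(j)$ performs $B$ rounds:

1. Replay each current word. Append its first $B^{j-1}$ bits to a new word *top* and the others to a new word *rest*.
2. Call $\mathit{run}(j-1)$ on the words *top*.
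3. For each stack, replay the returned word and then *rest*, appending all bits to a new current word.

A round changes the length of a current word by at most $B^{j-1}$. So the length is at least $B^{j-1}$ before every round and never exceeds $2B^j$. Since $B^{j-1}$ steps inspect only the top $B^{j-1}$ bits of each stack, the procedure is correct if all replays are. A word that will be replayed by $\mathit{run}(j)$ is stored in format $j$. The results of $\mathit{run}(k)$ are stored in format $k$.

**Time and lifetimes.** The procedure $\mathit{run}(j)$ appends only in formats up to $j+1$, at a cost of $O(P_{j+1}/B^\ell)=O(P_j)$ per bit. So lemma 4.3(2) applies. By induction, a round of $\mathit{run}(j)$ takes $O(B^{j+1}P_j)$ ticks, and the whole call takes $O(B^{j+2}P_j)$ ticks.

For $j<k$, a word of format $j$ is written and replayed within one round of $\mathit{run}(j+1)$. This round takes $O(B^{j+2}P_{j+1})=O(B^{j+\ell}P_j)$ ticks, so lemma 4.3(3) applies.

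**Epochs.** The model calls $\mathit{run}(k)$ for $B=B_0,2B_0,4B_0,\dots$, starting with words of zeros. After each call, it replays the results into words of format $k$ for base $2B$ and pads them with zeros to length $(2B)^k$. Doubling $B$ changes all parameters only by constant factors. An epoch therefore takes
$$O(B^{k+2}P_k)=O(B^{k/\kappa+c_1})$$
ticks, where $c_1:=\varphi+c_0+3$ does not depend on $k$. A word of format $k$ lives for at most two epochs, so lemma 4.3(3) applies to it as well.

If step $t$ falls into an epoch with $B>B_0$, then $t>(B/2)^k$. The step is thus completed by time $O(t^{1/\kappa+c_1/k})$, and we take $k\ge c_1/\varepsilon$. An epoch contains polynomially many replays and fails with probability $e^{-\Omega(\sqrt B)}$. The sum over all epochs is at most $\varepsilon$ if $B_0$ is large. ∎

### 4.4 Arbitrary Decay

For a polynomial time bound, it suffices to store single bits at a cost well below their lifetime.

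**Lemma 4.5 (polynomial simulation).** Let $d<d^*(s)$. For every machine and every $\varepsilon>0$, some model simulates the machine with a polynomial time bound and error $\varepsilon$.

*Proof.* Let $q$ be a large fixed integer and $R:=B^q$. We construct *cells* that write a bit $x$ and read it once, each in $O(R)$ ticks. If the read ends $O(BR)$ ticks after the write begins, it is wrong with probability $e^{-\Omega(B)}$. Every item names its cell in additional slots. Let $w:=R\,(BR)^{-d}$. The following three cases cover all $d<d^*(s)$, and each uses lemma 3.4.

- **$d<1+s$.** To write, present the item for $x$ a total of $R$ times. To read, request an item of the cell $R$ times. Each request succeeds with probability $\Omega(\min\{1,w^\alpha\})$. For large $q$ we have $Rw^\alpha=B^{\alpha((1+s-d)q-d)}\ge B$.
- **$d<2s$.** To write, present $R$ items for $x$ with different serial numbers. Read as before. Each request succeeds with probability $\Omega(\min\{1,R(BR)^{-d\alpha}\})$. For large $q$ we have $R^2(BR)^{-d\alpha}=B^{(2-d\alpha)q-d\alpha}\ge B$.
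- **$1<d<3/2$.** Write as in the first case. To read, repeat $R$ times: present the items for $0$ and $1$ simultaneously, and request an item of the cell. Both strengths are $\Theta(1)$, because the items have just been presented and $\sum_ii^{-d}$ converges. The strengths differ by $\Omega(w)$ in favor of $x$, and so do the retrieval probabilities. By Azuma's inequality, the majority is wrong with probability $e^{-\Omega(Rw^2)}$. For large $q$ we have $Rw^2=B^{(3-2d)q-2d}\ge B$.

Before step $t$, the model holds the top $B:=B_0+t$ bits of each stack in cells; all bits below them are zero. It performs the step while copying the stacks to fresh cells for $B+1$. This takes $O(BR)$ ticks, so the lifetime condition holds and step $t$ is completed by time $O(t^{q+2})$. The total error $\sum_{B>B_0}O(B)\,e^{-\Omega(B)}$ is at most $\varepsilon$ for large $B_0$. ∎

## 5 Optimality of the Translation

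We now consider an arbitrary model of size $z$ and bound the mutual information $\mathsf I(X;Y_T)$ of definition 3.3. In lemmas 5.2 to 5.4, implied constants depend only on the parameters of the architecture. We use standard facts from information theory [6]. In particular, for random variables $H,V$ and every distribution $\mathsf Q$,
$$\mathsf I(H;V)\le\mathbb E\,\mathrm{KL}(\mathsf P_{V\mid H}\,\|\,\mathsf Q).\tag{2}$$

Let $\Lambda:=\log_2(zT)$. Up to time $T$, all slot values come from a fixed set of $O(zT)$ constants. All chunks therefore come from a fixed set $\mathcal U$ with $\log|\mathcal U|=O(z\Lambda)$. For $t\in[t_0,T]$ we write
$$m_c(t)=w_c(t)+u_c(t),$$
where the *old strength* $w_c$ comes from presentations before the cut and the *new strength* $u_c$ from the others.

The idea is to let an observer predict the run after the cut. The observer can compute all new strengths from what it sees, and we tell it the old strengths of a few chunks.

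**Definition 5.1 (disclosure and leakage).** A *disclosure scheme* discloses some chunks at time $t_0$, depending on the history. It may disclose further chunks later, depending only on the presentations since $t_0$. Disclosed chunks remain disclosed. The *leakage* of a run is
$$E:=\sum_{t=t_0}^{T}\ \sum_{c\text{ undisclosed at }t}p_c(t)\Big(\frac{w_c(t)}{m_c(t)}\Big)^2 .$$
Here $p_c(t)$ is the probability that a retrieval requested at time $t$ returns $c$, given the run so far. It is zero if there is no such request, and terms with $p_c(t)=0$ are omitted.

**Lemma 5.2 (information across the cut).** Suppose that on every run at most $N$ chunks are disclosed and $E\le E^*$. Suppose also that $d<1$ or $N=0$. Then
$$\mathsf I(X;Y_T)=O\big(z\Lambda(1+E^*)+Nz\Lambda^3\big).$$

*Proof.* We first encode old strengths for $d<1$. With $i:=t-t_0+1\in[1,T]$, we have $w_c(t)=\sum_j(i+a_j)^{-d}$ for some $a_j\ge0$. Let $L\le T$ be a power of two. For $i\in[L,2L]$ put $y:=1-i/(2L)\in[0,\frac12]$. Then
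$$i+a_j=(2L+a_j)\Big(1-\frac{2L}{2L+a_j}\,y\Big).$$
The Taylor coefficients of $(1-y)^{-d}$ lie in $[0,1]$, so $w_c$ is a power series in $y$ with coefficients in $[0,7T]$. We keep the first $O(\Lambda)$ coefficients, rounded down to $O(\Lambda)$ binary places, so that the error is at most $T^{-2}$. Moreover, $w_c$ is either zero or at least $1/T$ on $[t_0,T]$. Doing this for all $L$ gives a *code* of $O(\Lambda^3)$ bits for a function $\hat w_c$ with
$$(1-1/T)\,w_c\le\hat w_c\le w_c .$$

Let $H$ consist of $X$ and the history up to the cut, or up to time $T$ if that comes first. The *transcript* $V$ says whether $t_0\le T$. If so, it continues with:

1. the time $t_0$ and the cognitive state at $t_0$, in $O(z\Lambda)$ bits;
2. the chunks disclosed at $t_0$ and their codes, padded to $O(Nz\Lambda^3)$ bits;
3. in chronological order up to time $T$, the outcome of each retrieval and the code of each newly disclosed chunk.

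Rule selection is deterministic, and the remaining input consists of end markers. Hence each prefix of $V$ determines the rule applications and presentations up to its next entry. In particular, $V$ determines $Y_T$, and so $\mathsf I(X;Y_T)\le\mathsf I(H;V)$.

We define $\mathsf Q$ entry by entry. Bit strings are drawn uniformly. Retrieval outcomes are drawn as in lemma 3.5, over all matching chunks in $\mathcal U$, with $\eta:=1/(T|\mathcal U|)$ and
$$m'_c:=\begin{cases}u_c+\hat w_c&\text{if $c$ is disclosed,}\\ u_c&\text{otherwise.}\end{cases}$$
These values are determined by the preceding entries. After a prefix that no run produces, $\mathsf Q$ is arbitrary.

Now apply (2) and the chain rule. The bit strings contribute $O(z\Lambda+Nz\Lambda^3)$. Strengths are at most $7T$, so $\ln(\bar\omega/\eta)=O(z\Lambda)$. Summed over all retrievals, the terms $p_c(1-m'_c/m_c)^2$ give $E$ for the undisclosed chunks and at most $1$ for the disclosed ones. The terms $\eta$ add up to at most $1$. By lemma 3.5, the retrievals contribute $O(z\Lambda(1+E^*))$. ∎

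It remains to bound the leakage for every possible schedule of presentations and requests. A model faces a conflict here. Priming a chunk makes it easier to retrieve, but reduces the share of its old strength.

**Lemma 5.3 (capacity for slow decay).** If $0<d<1$, then $\mathsf I(X;Y_T)=O(z\,T^\kappa\Lambda^3)$.

*Proof.* If $s\ge d$, then $\kappa=1$, and the claim holds because $Y_T$ has at most $T$ symbols. Let $s<d$, so that $\alpha>1$. Put
$$\nu:=1-\kappa,\qquad R:=T^\nu,\qquad W:=R\,T^{-d}.$$
By the definition of $\kappa$,
$$\nu=d-s\ \text{ if }\alpha\le2+\tfrac1d,\qquad\nu=\frac{2d(d-s)}{3d-s-2ds}\le d-s\ \text{ otherwise.}$$
In both cases,
$$TW^\alpha\le1.\tag{3}$$
Let $\bar w_c:=w_c(t_0)$, so that $w_c(t)\le\bar w_c$. Since there are at most seven presentations per tick,
$$\sum_c\bar w_c=O(T^{1-d})=O(WT^\kappa).\tag{4}$$

We disclose $c$ at the cut if $\bar w_c>W$, and otherwise as soon as it has more than $R$ new presentations. By (4) and $T/R=T^\kappa$, only $O(T^\kappa)$ chunks are disclosed. By lemma 5.2, it suffices to show $E=O(T^\kappa\Lambda)$. We group the terms of $E$ by the new strength.

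**Terms with $u_c(t)\le W$.** Here $m_c\le2W$. By lemma 3.4, the term is
$$O(m_c^\alpha\cdot w_c/m_c)=O(W^{\alpha-1}\bar w_c).$$
By (4) and (3), these terms add up to $O(T\cdot W^\alpha T^\kappa)=O(T^\kappa)$.

**Terms with $gW<u_c(t)\le2gW$, for $g=1,2,4,\dots$** An undisclosed chunk has $u_c\le R$, so there are $O(\Lambda)$ such groups. Let $E_g$ be the sum of one group. We bound it in two ways.

First, $w_c/m_c\le1/g$ and $\sum_cp_c(t)\le1$ give
$$E_g\le T/g^2=T^\kappa\cdot R/g^2.\tag{5}$$

Second, suppose that $c$ belongs to the group at $n_c$ different times. At most $R$ new presentations contribute to $u_c$ at these times. Each contributes at most $\sum_{i\le n_c}i^{-d}$ in total. Hence
$$n_c\,gW\le R\,n_c^{1-d}/(1-d),\qquad\text{that is,}\qquad n_c=O(Tg^{-1/d}).$$
In this group $m_c=\Theta(gW)$, so each term of $c$ is $O((gW)^{\alpha-2}\,W\bar w_c)$. With (4) we obtain
$$E_g=O\big(T^\kappa\cdot TW^\alpha\,g^{\alpha-2-1/d}\big).\tag{6}$$

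If $\alpha\le2+1/d$, then (3) and (6) give $E_g=O(T^\kappa)$. If $g^2\ge R$, then (5) gives the same bound. In the remaining case,
$$TW^\alpha g^{\alpha-2-1/d}\le T^{\,1+\alpha(\nu-d)+\frac\nu2(\alpha-2-1/d)} .$$
The exponent on the right equals
$$\alpha\Big(\nu\,\frac{3d-s-2ds}{2d}-(d-s)\Big)=0 .$$
So (6) again gives $E_g=O(T^\kappa)$. ∎

**Lemma 5.4 (capacity for fast decay).** If $d\ge d^*(s)$, then $\mathsf I(X;Y_T)=O(z\Lambda^2)$.

*Proof.* We disclose nothing. Let $\theta:=\min\{2,\alpha\}$. By lemma 3.4, $p_c=O(\min\{1,m_c^\alpha\})=O(m_c^\theta)$. Also $(w_c/m_c)^2\le(w_c/m_c)^\theta$. Every term of $E$ is therefore $O(w_c(t)^\theta)$. At time $t=t_0+i-1$, all old presentations have age at least $i$.

If $\theta\ge1$, then $d-1\ge\max\{\frac12,s\}=1/\theta$, and
$$\sum_cw_c^\theta\le\Big(\sum_cw_c\Big)^\theta=O(i^{-(d-1)\theta})=O(1/i).$$
If $\theta<1$, then $d\theta=d/s\ge2$. By subadditivity of $y\mapsto y^\theta$,
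$$\sum_cw_c^\theta\le7\sum_{a\ge i}a^{-d\theta}=O(1/i).$$
Thus $E=O(\Lambda)$, and lemma 5.2 applies. ∎

We can now state the main results. Both refer to the semantics of definition 3.1, with arbitrary $\tau$, $F$ and $\delta$.

**Theorem 5.5 (optimal exponent).** Let $0<d<1$ and $s>0$.

1. For every machine and every $\varepsilon>0$, some model simulates the machine with time bound $O(t^{1/\kappa+\varepsilon})$ and error $\varepsilon$.
2. If a model of size $z$ recites $n$ bits within time $T$, then $n=O(z\,T^\kappa\log^3(zT))$.

In particular, there is a machine that no model simulates with error $1/2$ and time bound $O(t^{1/\kappa-\varepsilon})$, for any $\varepsilon>0$.

*Proof.* Part 1 is lemma 4.4. By Fano's inequality, recitation implies that $\mathsf I(X;Y_T)$ is at least $n/2-1$ bits. So part 2 follows from lemma 5.3. For the last claim, take the machine that recites its input in $O(n)$ steps. ∎

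**Theorem 5.6 (threshold for polynomial slowdown).** For $d,s>0$, the following are equivalent:

1. $d<\max\{3/2,\,1+s,\,2s\}$.
2. Every machine is simulated by some model with a polynomial time bound and error $1/3$.
3. Some model recites $n$ bits within time polynomial in $n$, for all $n$.

If they fail, a model of size $z$ recites only $O(z\log^2(zT))$ bits within time $T$.

*Proof.* By lemma 4.5, statement 1 implies statement 2. The reciting machine shows that statement 2 implies statement 3. If statement 1 fails, lemma 5.4 and Fano's inequality give the last claim, which excludes statement 3. ∎

The buffer *count* serves only to obtain one model for all running times.

**Corollary 5.7 (models without counting).** For every horizon $T$, the simulations of theorems 5.5 and 5.6 can be carried out up to time $T$ by a model of size $O(\log^2T)$ that does not use *count*. Hence the same exponent and the same threshold hold for families of such models of size polylogarithmic in $T$.

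*Proof.* Up to time $T$, the registers of a script hold numbers at most $T+1$. We represent each of them in binary by $O(\log T)$ slots, and do the same in items. An increment needs one rule for each possible position of the lowest zero. Every other instruction needs constantly many rules. Instructions still take $O(1)$ ticks, so the analysis of section 4 applies. The bounds on recitation grow only by polylogarithmic factors when $z$ is polylogarithmic in $T$. ∎

**Example 5.8 (no noise).** The assumption $s>0$ is essential. Suppose that the noise is omitted and $\delta^{-d}\ge e^\tau$. A model stores a bit by a single presentation. At any later time, it presents both values simultaneously and requests one of them with the next rule. The old trace breaks the tie, however far it has decayed. So without noise, bits are stored forever at constant cost, for every $d$. With any positive noise and $d\ge d^*(s)$, theorem 5.6 leaves a fixed model only $O(\log^2T)$ bits.

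## 6 Related Work

We first discuss the formalizations on which this paper builds, and then work on universality and on memory capacity.

### 6.1 Formal Semantics According to Gall and Frühwirth

The syntax, the states and the transition scheme come from Gall and Frühwirth [8], who extend a formalization by Albrecht and Westphal. They prove that their abstract semantics has a sound and complete translation to Constraint Handling Rules, and in [9] they derive a confluence test for terminating models. The abstract semantics contains neither decay nor time. Definition 3.1 fills the places that their framework reserves for these features.

Langenfeld, Westphal and Podelski [14] translate ACT-R models to timed automata for defect analysis. Recent work extends verification to the Common Model of Cognition [10]. These approaches analyze a given model, whereas our bounds concern all models of the architecture.

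### 6.2 Other Work

Anderson [1] showed that the early ACT system can simulate Turing machines. Anderson and Lebiere [3] discuss the universality of ACT-R informally. We are not aware of an earlier bound on the slowdown under base-level decay and noise, or of a threshold for polynomial slowdown. Anderson and Matessa [4] model serial recall in ACT-R by hierarchical groups. They study one strategy as an account of human data, while we optimize over all strategies.

Benna and Fusi [5] study the capacity of synaptic memories whose traces decay by a power law. Wang, Brunswic and Sengupta [18] bound the forgetting curve of every memory with a bounded number of states. That bound does not give ours: the declarative memory of ACT-R keeps its complete history, and only access to it is limited. Maass and Orponen [15] show that noise reduces analog computation over a bounded state space to regular languages. In our setting the state is unbounded, and more noise can increase the computational power.

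Several techniques are adapted from elsewhere. Section 4.3 follows the hierarchical tape simulations of [13, 16]. Bounding the information that crosses a cut goes back to Hennie [12]. The calculation in lemma 3.5 is the usual likelihood calculation for competing risks. Detecting a forgotten trace by relearning it is the idea of Ebbinghaus's savings method [11].

## 7 Conclusion

We have studied ACT-R with fixed rules, an initially empty memory, chunk merging and noisy base-level activation. This architecture simulates all Turing machines with polynomial slowdown exactly if $d<\max\{3/2,1+s,2s\}$. For $d<1$, the optimal exponent is $1/\kappa(d,s)$. At the customary decay $d=1/2$ and noise $0<s<1/2$, the architecture therefore meets both demands from the introduction: it is universal, and it forces superlinear learning time on every model.

The results are asymptotic, and the models that approach the bounds are not meant as accounts of human behavior. The impossibility results also hold for the psychologically plausible models within this semantics.

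Several questions remain open. We have not determined the optimal exponent for $1\le d<d^*(s)$. Spreading activation and production compilation add further ways to store information and need an analysis of their own. Finally, we charge a model for all of its preparation. It would be interesting to know the exponent for an expert, whose memory has been trained before the input arrives.
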